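\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{fullpage,amsmath,amssymb,amsthm,algorithm,algpseudocode}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\kl}{\operatorname{kl}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\Rev}{\operatorname{Rev}}
\newcommand{\lo}{\underline{L}}
\newcommand{\hi}{\overline{L}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Optimal Contextual Pricing at Every Noise Level}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A seller faces $T$ products whose values are an unknown linear function of $d$ adversarial features, and sees only whether each product sells. When these observations are exact, Liu, Paes Leme and Schneider showed that the features cost little more than a factor $d$ over the one-dimensional problem. Their pricing algorithm cannot absorb a wrong answer, while the known logarithmic guarantees for noisy buyers blow up as the noise shrinks.

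We give a reduction from $d$ dimensions to a single round in one dimension, and use it to connect the two regimes. Let $n=T/d$. Suppose each answer is flipped with probability $p\in[0,1/3]$. For every bounded monotone loss that dominates the distance, the optimal regret is $d$ times that of the non-contextual problem with $n$ rounds, up to absolute constants. For pricing it is $\Theta(d\log\log n+d\log n/\log(1/p))$.

If instead the valuations carry additive noise from any known log-concave law of variance at most $1$, a polynomial-time algorithm has regret $O(d\log n)$, with a constant that does not depend on the law. For logistic noise of scale $n^{-\gamma}$, the optimal regret is $\Theta(d\log n)$ when $\gamma<1$ and $\Theta(d\log\log n)$ when $\gamma>1$.
\end{abstract}

\section{Introduction}

In \emph{contextual search} there is a hidden vector $v\in[-1,1]^d$. In round $t$ an adversary, who knows $v$ and the past, shows a context $x_t$ with $\|x_t\|_1\le 1$. The learner announces $y_t\in\R$ and is told whether $y_t$ exceeds $u_t=\ip{v}{x_t}$. In \emph{contextual pricing} we have $u_t\in[0,1]$, the guess is a price, and the loss is the forgone revenue
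$$u_t-y_t\cdot\one\{y_t\le u_t\}.$$
The regret is the expected total loss over $T$ rounds. Throughout, $n=T/d$ is an integer with $n\ge3$.

By showing only basis vectors, the adversary can force the learner to solve $d$ separate one-dimensional problems with $n$ rounds each. Liu, Paes Leme and Schneider \cite{LPS} proved that with exact answers it can do little better. In particular, they obtained pricing regret $O(d\log\log T+d\log d)$, against $\Theta(\log\log T)$ in one dimension \cite{KL}. We ask what happens when the answers are noisy.

\paragraph{Flipped feedback}
In the noise model of \cite{LPS}, each answer is reversed independently with probability $p$. Their results for this model concern symmetric losses. They also show that pricing regret cannot be bounded in terms of covering dimension, so their general noisy algorithm does not extend to pricing.

We determine the optimal regret simultaneously for all $p\le1/3$ and for all bounded monotone losses that dominate the distance. It is always $d$ times the non-contextual regret, up to constants that depend on neither the loss nor $p$.

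\paragraph{Noisy valuations}
A more common economic model lets the buyer's value be $u_t+\xi_t$, where the $\xi_t$ are independent with a known distribution function $F$. The standard assumption is that $F$ and $1-F$ are log-concave. Logarithmic regret is known here \cite{JN,XW}. In particular, Xu and Wang \cite{XW} obtain $C_F\cdot d\log T$ for adversarial contexts under strict log-concavity. The factor $C_F$ comes from the curvature of the likelihood, and it grows without bound as the noise shrinks. These guarantees therefore become vacuous as the buyer becomes more predictable.

We show that $C_F$ can be replaced by an absolute constant, in polynomial time. For logistic noise we also locate the point at which $\log\log n$ turns into $\log n$. It is at noise scale about $1/n$.

\paragraph{A Steiner potential for distributions}
The algorithms of \cite{LPS} track the volume of the set of consistent vectors after inflating it by a ball of radius $z$. Under noise every vector remains consistent, so we need a version for distributions. We use
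$$\log\det(\Sigma+z^2I),$$
where $\Sigma$ is a covariance matrix. This measures the volume of the covariance ellipsoid inflated at scale $z$.

An example explains why covariance helps with pricing. Suppose the value is $1/2$, except with a tiny probability $\alpha$ when it is $1$. Every informative price loses about $1/2$ in revenue. If answers are flipped at a constant rate, it yields only $O(\alpha)$ bits, so a potential that counts bits cannot pay for the experiment. However, the rare alternative carries nearly all of the variance. The experiment therefore reduces the expected logarithm of the variance by a constant.

We prove that a one-round inequality of this kind, valid for all priors on an interval, yields an algorithm in $d$ dimensions whose overhead is $O(d)$. The algorithm needs no prior on $v$.

\paragraph{Summary of main results}
\begin{itemize}
\item A reduction from contextual problems with one-bit feedback to a one-round inequality in one dimension (Section \ref{sec:reduction}).
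\item Matching upper and lower bounds under flipped feedback for a general family of losses. For pricing the regret is $\Theta(d\log\log n+d\log n/\log(1/p))$. For each fixed $p\in(0,1/2)$, the optimal rate $\Theta(d\log n)$ is attained in polynomial time (Section \ref{sec:flips}).
\item Regret $O(d\log n)$ in polynomial time, uniformly over log-concave valuation noise. This is optimal for logistic noise of scale at least $n^{-1+\epsilon}$. Below scale $n^{-1-\epsilon}$ the optimal regret is $\Theta(d\log\log n)$ (Section \ref{sec:valuations}).
\end{itemize}
The noise law is known throughout. Our algorithms that beat $d\log n$ for pricing at very low noise are not efficient. We do not determine the rate inside the window $n^{-1\pm o(1)}$.

\paragraph{Related work}
The noiseless problem was developed in \cite{CLP,LPV,PS,LPS}. The ellipsoid algorithm of \cite{CLP} tolerates valuation noise at the cost of a term proportional to $T$ times its magnitude. Adversarial corruptions are studied in \cite{KLPS,PPS,CS}. Those bounds grow with the number of wrong answers, which is linear in $T$ under flips. For the symmetric loss in the Euclidean ball the optimal regret is now known to be $\Theta(\sqrt d)$; see \cite{Cai,Gupta,Cosson} for this line of work, which uses matrix potentials and rank-one updates. Sakaue \cite{Sakaue} obtains the optimal rate for that loss under flips. Some condition on the problem is needed in any reduction like ours, since contexts can change the rate in $T$ in principal-agent games \cite{FMPW}.

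Our tools have several sources. Bounding loss by information is due to Russo and Van Roy \cite{RV}. Turning a Bayesian one-round inequality into a prior-free algorithm by a minimax step follows Lattimore and Gy\"orgy \cite{LG}. Hamidi and Bayati \cite{HB} use the log-determinant of the posterior covariance for general priors in linear bandits. The formula in Section \ref{sec:flips} is a multiscale form of capacity per unit cost \cite{Verdu}. Keeping one potential per scale is the idea of \cite{LPS}.

\section{A Reduction to One Dimension}\label{sec:reduction}

A \emph{base problem} consists of a closed interval $U\subseteq[-1,1]$ and a finite set of actions. When the value is $u\in U$, action $a$ has expected loss $\ell(a,u)$ and produces the answer $1$ with probability $g(a,u)$, and $0$ otherwise. Both functions are Lipschitz in $u$, and $\Lambda_a$ is the Lipschitz constant of $g(a,\cdot)$. In the contextual version the value in round $t$ is $u_t=\ip{v}{x_t}\in U$.

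All priors have finite support. Logarithms are natural, and $\lesssim$ hides absolute constants. We write $\kl$ for the relative entropy of two Bernoulli laws and use the standard bounds
\begin{equation}\label{eq:kl}
\kl(a\|b)\ \ge\ \max\Big\{2(a-b)^2,\ (\sqrt a-\sqrt b)^2,\ a\log\frac ab-a\Big\}.
\end{equation}

\subsection{Two measures of progress}

Let $\nu$ be a prior on $U$ with mean $m$ and standard deviation $r$. Fix an action $a$, let $P=\E_\nu\, g(a,u)$, and let $\nu'$ be the posterior after the answer. For a scale $z>0$ define
\begin{align*}
D_z&=\log(r^2+z^2)-\E\log(\Var\nu'+z^2),\\
I_z&=\Big(\E_\nu\kl\big(g(a,u)\,\|\,P\big)-2\sqrt{\Lambda_a z}\Big)_+ .
\end{align*}
The first term of $I_z$ is the mutual information between $u$ and the answer.

For $q\in\R$, the \emph{tilt} $\nu_q$ is the prior proportional to $((u-q)^2+z^2)\,\nu(u)$. We put $P_q=\E_{\nu_q}g(a,u)$.

\begin{lemma}\label{lem:D}
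$D_z$ and $I_z$ are nonnegative and nonincreasing in $z$. Moreover, for every $q$,
$$D_z\ge\frac{\Cov_\nu(u,g)^2}{(r^2+z^2)P}\qquad\text{and}\qquad D_z\ge\kl(P\|P_q),$$
where the first bound is read as $0$ if $P=0$.
\end{lemma}

\begin{proof}
We may assume $0<P<1$. The law of total variance gives
$$\E\Var\nu'=r^2-\frac{\Cov(u,g)^2}{P(1-P)}.$$
Jensen's inequality then gives the first bound. The derivative of $D_z$ in $z^2$ is $1/(r^2+z^2)-\E[1/(\Var\nu'+z^2)]$, which is at most $0$, again by Jensen. The claims about $I_z$ are immediate.

For the second bound let $S=\E_\nu(u-q)^2+z^2$, so that
$$\log(r^2+z^2)=\log S+\log\big(1-(m-q)^2/S\big).$$
The last term is concave in $(m,S)$, and the posterior values $(m',S')$ have mean $(m,S)$. Hence $D_z\ge\E\log(S/S')$. The ratio $S'/S$ is $P_q/P$ after the answer $1$ and $(1-P_q)/(1-P)$ after the answer $0$.
\end{proof}

\begin{definition}
A \emph{certificate} for a base problem consists of $\lambda\ge0$, scales $1\ge z_0\ge\dots\ge z_J>0$ and costs $c_0\ge\dots\ge c_J\ge c_{J+1}=0$ with the following property. For every prior $\nu$ on $U$ there are an action $a$ and an index $j$ with
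$$\E_\nu\,\ell(a,u)\le\lambda+c_j\,(D_{z_j}+I_{z_j}).$$
It is a \emph{variance certificate} if this holds without the term $I_{z_j}$.
\end{definition}

\subsection{From a certificate to an algorithm}

For each $j$ the algorithm keeps two beliefs.

The first is a distribution $W_j$ on a partition of $[-1,1]^d$ into $\lceil2/z_j\rceil^d$ cubes of side at most $z_j$. We write $W_j(v)$ for the weight of the cube containing $v$.

The second is a Gaussian $N_j=N(\mu_j,\Sigma_j)$ on $\R^{d+1}$. For this belief we append a zero to $v$, and we append to each context the number that makes $\|x\|_2=1$. This does not change $\ip vx$.

With $\alpha_j=c_j-c_{j+1}$, the potential of a candidate $v$ is
$$\Psi(v)=\sum_j\alpha_j\Big[2\,\mathrm{KL}\big(N(v,z_j^2I)\,\|\,N_j\big)+\log\frac1{W_j(v)}\Big]\ \ge 0 .$$

Given a context $x$, let $N(m_j,s_j)$ be the law of $\ip\cdot x$ under $N_j$. We can replace this marginal by any $N(m',s')$ while keeping the conditional law given $\ip\cdot x$. The update is
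$$\mu_j\leftarrow\mu_j+\frac{m'-m_j}{s_j}\,\Sigma_jx,\qquad \Sigma_j\leftarrow\Sigma_j+\frac{s'-s_j}{s_j^2}\,\Sigma_jxx^\top\Sigma_j .$$
The ratio of the new density to the old one equals the ratio of the marginals. So the term $2\,\mathrm{KL}$ changes by exactly $\psi_j(u;m',s')-\psi_j(u;m_j,s_j)$, where $u=\ip vx$ and
$$\psi_j(u;m,s)=\frac{(u-m)^2+z_j^2}{s}+\log s .$$
For every prior $\nu$,
\begin{equation}\label{eq:psi}
\min_{m,s}\ \E_\nu\,\psi_j(u;m,s)=1+\log(\Var\nu+z_j^2),
\end{equation}
and the minimum is attained at $m=\E_\nu u$ and $s=\Var\nu+z_j^2$.

A \emph{move} consists of an action together with, for each answer and each $j$, a new marginal for $N_j$ and a new distribution $W_j$. Let $\Psi'$ denote the potential after the move.

\begin{algorithm}[H]
\caption{{\sc Multiscale Covariance Potential}}\label{alg}
\begin{algorithmic}
\State Initialize $N_j=N(0,(1+z_j^2)I)$ and $W_j$ uniform, for all $j$
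\For{$t=1,\dots,T$}
\State Receive $x_t$
\State Find a distribution over moves such that, for every $v$ with $\ip v{x_t}\in U$,
\State \qquad $\E\big[\ell(a,\ip v{x_t})+\Psi'(v)-\Psi(v)\big]\le\lambda+1/n$ \ when the answer is generated by $v$
\State Sample a move, play its action, and update the beliefs according to the answer
\EndFor
\end{algorithmic}
\end{algorithm}

\begin{lemma}\label{lem:move}
Given a certificate, the distribution required by Algorithm \ref{alg} always exists.
\end{lemma}

\begin{proof}
Fix a small $\epsilon>0$. Allow only moves with $m'\in[-1,1]$ and $s'\in[z_j^2,1+z_j^2]$, and whose new $W_j$ is at least $\epsilon$ times the uniform distribution. Consider the zero-sum game in which the learner picks a move, an opponent picks $v$, and the learner pays $\E[\ell+\Psi'(v)-\Psi(v)]$.

Suppose first that $v$ is drawn from a known finitely supported distribution, and let $\nu$ be the law of $u$. Take the action $a$ and index $i$ that the certificate gives for $\nu$. After each answer, use the minimizer in \eqref{eq:psi} for the posterior. By \eqref{eq:psi}, the Gaussian term at scale $j$ falls in expectation by at least $D_{z_j}$, whatever the old marginal was.

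Let the new $W_j$ be the posterior law of the cube of $v$, mixed with weight $\epsilon$ of the uniform distribution. Cross-entropy is at least entropy. So the second term at scale $j$ falls in expectation by at least $I(\text{cube};\text{answer})-O(\epsilon)$. Since $\|x\|_1\le1$, the function $g$ varies by at most $\Lambda_az_j$ on each cube. The binary entropy function satisfies $|H(b)-H(b')|\le2\sqrt{|b-b'|}$. It follows that $I(\text{cube};\text{answer})\ge I_{z_j}$.

By Lemma \ref{lem:D},
$$\sum_j\alpha_j(D_{z_j}+I_{z_j})\ \ge\ \sum_{j\ge i}\alpha_j(D_{z_i}+I_{z_i})\ =\ c_i(D_{z_i}+I_{z_i}).$$
The learner therefore pays at most $\lambda+O(c_0\epsilon)$ against every mixed strategy.

Once the cubes containing $v$ are fixed, the payoff is Lipschitz in $u$, uniformly over the allowed moves. Hence finitely many vectors $v$ represent all others up to error $\epsilon$. The minimax theorem, applied to this finite set, gives a finite mixture of moves that pays at most $\lambda+O((1+c_0)\epsilon)$ against every $v$. Now take $\epsilon$ small.
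\end{proof}

\begin{theorem}\label{thm:reduction}
Given a certificate, Algorithm \ref{alg} has regret at most
$$\lambda T+d+6d\sum_{j=0}^J(c_j-c_{j+1})\log(2/z_j)$$
against every adaptive adversary. If $z_j\ge2^{-O(j+1)}$, this is $O(\lambda T+d+d\sum_jc_j)$.
\end{theorem}

\begin{proof}
Sum the inequality in the algorithm over all rounds for the true $v$, and use $\Psi\ge0$. The regret is at most $(\lambda+1/n)T$ plus the initial potential. Since $\|v\|_2^2\le d$, the bracket at scale $j$ is initially at most
$$(d+1)\log(1+z_j^{-2})+d\log\lceil2/z_j\rceil\le6d\log(2/z_j).$$
The last claim is summation by parts.
\end{proof}

The same proof works if the base problem changes from round to round, provided that it is announced with the context and the same certificate applies.

\subsection{Polynomial time implementation}\label{sec:poly}

With a variance certificate we drop the beliefs $W_j$. The game in Lemma \ref{lem:move} then depends on $v$ only through $u$, and on the state only through the pairs $(m_j,s_j)$.

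Let $M$ bound the absolute value of the loss plus the new terms $\sum_j\alpha_j\psi_j(u;m',s')$. We can take $M=\max|\ell|+O(c_0/z_J^2)$. The old term $\sum_j\alpha_j\psi_j(u;m_j,s_j)$ is a convex quadratic in $u$, bounded below by $c_0\log z_J^2$. Where it exceeds $M$, the required inequality holds for every move. The remaining values of $u$ form an interval on which the payoffs are polynomially bounded, and a grid of polynomial size represents this interval.

We solve the resulting game by running multiplicative weights over the grid and averaging the learner's best responses \cite{FS}. A best response is found by trying each action and computing posterior means and variances.

A round thus takes $O((J+1)d^2)$ arithmetic operations, plus a number polynomial in $n$, $J$, $M$, $1/z_J$, the number of actions and the Lipschitz constants. It suffices to evaluate $\ell$ and $g$ to inverse polynomial accuracy.

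\section{Flipped Feedback}\label{sec:flips}

The true answer is now $\one\{y>u\}$, and it is flipped with probability $p$. The loss is $L(y-u)$ for a function $L:\R\to[0,1]$. We call $L$ \emph{admissible} if
\begin{itemize}
\item $L(0)=0$, and $L(w)$ is nondecreasing in $|w|$ on each side of $0$;
\item $L(w)\ge\min(1,|w|/2)$.
\end{itemize}
No symmetry or continuity is assumed.

Let $p\le1/3$. For $i\ge0$ let $\lo_i$ and $\hi_i$ be the smaller and the larger of $L(2^{-i})$ and $L(-2^{-i})$. We call the corresponding sides \emph{cheap} and \emph{expensive} at depth $i$. Define
$$\pi_i=\max\Big\{p,\ \frac{\lo_i}{e\,\hi_i}\Big\},\qquad \gamma_i=\frac{\hi_i}{\log(1/\pi_i)},\qquad \rho(n)=\inf_{J\ge0}\Big(n\lo_J+\sum_{i=0}^J\gamma_i\Big).$$
Informally, $\gamma_i$ is the cost of one bit at depth $i$. We have $2^{-i-3}\le\pi_i\le1/e$, so $\gamma_i\le\hi_i\le1$. The function $b/\log(eb/a)$ is nondecreasing in both arguments for $b\ge a$, so $\gamma_i$ is nonincreasing. We will show that the optimal regret is $\Theta(d\rho(n))$.

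\subsection{Progress from a sharp comparison}

The action $(y,\zeta)$, with $y\in\zeta\Z$, guesses a uniform point of $[y-\zeta/2,y+\zeta/2]$. Its response $g(y,\cdot)$ is $1/\zeta$-Lipschitz. We call the response \emph{$\delta$-sharp} if
$$g(y,u)\le\delta\ \text{ for }u\ge y+\zeta,\qquad g(y,u)\ge1-\delta\ \text{ for }u\le y-\zeta .$$
In the next two lemmas $\nu$ is any prior, with mean $m$ and standard deviation $r>0$.

\begin{lemma}\label{lem:onebit}
Let $p<1/2$ and $g=p+(1-2p)\bar g$, where $\bar g$ is $\frac1{100}$-sharp. If $\zeta\le r/100$ and $z\le r$, then some $y$ with $|y-m|\le2r$ has $D_z\gtrsim(1-2p)^2$.
\end{lemma}

\begin{proof}
Rescale so that $m=0$ and $r=1$. Take expectations in $|u^2-1|+2|u|\ge1$. Since $\E u=\E(u^2-1)=0$, this reads
$$-2\,\E[(u^2-1)\one\{u<1\}]+2\,\E[(u^2-1)\one\{u<-1\}]-4\,\E[u\one\{u<0\}]\ \ge\ 1 .$$
So one of the three expectations has absolute value at least $1/8$.

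Replace its indicator by $\bar g(y,u)$, where $y$ is the grid point nearest to its threshold. Within distance $3\zeta/2$ of the threshold the other factor is at most $4\zeta$ in absolute value. Elsewhere the indicator changes by at most $1/100$. The expectation therefore changes by at most $0.06$. For this $y$,
$$|\E[(u^2-1)g]|+|\E[ug]|\ge(1-2p)/16.$$
Now $P_q-P=\E[(u^2-1-2qu)g]/(1+q^2+z^2)$. One of $q=\pm1$ gives $|P_q-P|\ge(1-2p)/48$. Apply Lemma \ref{lem:D} and \eqref{eq:kl}.
\end{proof}

When the answers are reliable, each answer ``too high'' can be made to pay for many bits.

\begin{lemma}\label{lem:manybits}
There is an absolute constant $\beta_0>0$ with the following property. Let $\beta\le\beta_0$, let $g$ be $\beta^4$-sharp, and let $\zeta\le\beta^2r$ and $z\le\beta^{10}\zeta$. Then some $y$ with $|y-m|\le2r/\beta^2$ has
$$D_z+I_z\gtrsim(P+\beta^4)\log(1/\beta).$$
\end{lemma}

\begin{proof}
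Rescale so that $m=0$ and $r=1$. Put $G(y)=\nu(u\le y)$ and let $q$ be the smallest point with $G(q)\ge\beta^4$. Chebyshev's inequality gives $|q|\le\beta^{-2}$. We will choose $y$ within $2\beta$ of $q$.

\emph{Case 1: $G(q+\beta)\le\beta$.} The interval $[q,q+\beta]$ contains at least $1/(3\beta)$ adjacent intervals $[y-\zeta,y+\zeta]$ with $y$ on the grid. Across it, $G$ grows by a factor of at most $\beta^{-3}$. So one of these intervals has $G(y+\zeta)\le2G(y-\zeta)$. For this $y$ we have $P\le3G(y-\zeta)\le3\beta$. The values $u\le y-\zeta$ alone give
$$\E\kl(g\|P)\ \ge\ G(y-\zeta)\,\kl(1-\beta^4\|3\beta)\ \ge\ \tfrac12G(y-\zeta)\log(1/\beta).$$
Here $G(y-\zeta)\ge\max(P/3,\beta^4)$, and the correction in $I_z$ is at most $2\beta^5$.

\emph{Case 2: $G(q+\beta)>\beta$ and $\nu_q(u<q-\beta)\le\beta^2$.} Take $y\in[q+\beta+\zeta,q+\beta+2\zeta]$. Then $P\ge\beta/2$. The normalizing constant of $\nu_q$ is at least $1$, so $\nu_q(|u-q|\le2\beta)\le4\beta^2+z^2$. Hence $P_q\le7\beta^2$. By Lemma \ref{lem:D} and \eqref{eq:kl},
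$$D_z\ge P\log(P/P_q)-P\ge\tfrac12P\log(1/\beta).$$

\emph{Case 3: $\nu_q(u<q-\beta)>\beta^2$.} Take $y\in[q-\beta+\zeta,q-\zeta]$. Then $P\le2\beta^4$ and $P_q\ge(1-\beta^4)\beta^2$. So $D_z\ge(\sqrt{P_q}-\sqrt P)^2\ge\beta^2/2$, which is more than we need.
\end{proof}

\subsection{General losses with $O(d\rho(n))$ regret}

\begin{theorem}\label{thm:upper}
For every admissible loss and every $p\in[0,1/3]$, Algorithm \ref{alg} with a suitable certificate has regret $O(d\rho(n))$. The constant is absolute.
\end{theorem}

\begin{proof}
Fix $J$. For $i\le J$ put $\zeta_i=2^{-5i-12}$ and $z_i=2^{-8i-20}$, and allow all actions $(y,\zeta_i)$ with $|y|\le8$. We show that $\lambda=33\lo_J$ and $c_i=O(\gamma_i)$ form a certificate. Let $\nu$ be a prior.

Suppose $r\le16^{-J}$. Use width $\zeta_J$ and the grid point nearest to $m\pm2^{-J-1}$, choosing the cheap side at depth $J$. The loss is at most $\lo_J$ unless $|u-m|>2^{-J-2}$. That event has probability at most $16\cdot2^{-6J}\le32\lo_J$.

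Otherwise $16^{-i-1}<r\le16^{-i}$ for some $i<J$. By reflection we may assume that guessing too high is expensive at depth $i$. Put $\beta=\pi_i^{1/4}$. Since $\pi_i\ge\max(p,2^{-i-3})$, the response is $\beta^4$-sharp, and $\zeta_i,z_i$ satisfy the hypotheses of both lemmas above. Use Lemma \ref{lem:manybits} if $\beta\le\beta_0$, and Lemma \ref{lem:onebit} otherwise.

In both cases the actual guess $\hat y$ satisfies $\E(\hat y-u)^2\le10r^2/\pi_i$. So $|\hat y-u|>2^{-i}$ has probability at most $80\cdot2^{-5i}\le160\lo_i$. Also $\Pr[\hat y>u]\le P/(1-p)$. Hence
$$\E\,\ell\ \le\ 161\lo_i+\tfrac32\hi_iP\ \lesssim\ \hi_i(P+\pi_i).$$
If $\beta\le\beta_0$, Lemma \ref{lem:manybits} bounds this by $O(\gamma_i)(D_{z_i}+I_{z_i})$. If $\beta>\beta_0$, then $\hi_i\lesssim\gamma_i$, and Lemma \ref{lem:onebit} gives $D_{z_i}\gtrsim1$.

Now apply Theorem \ref{thm:reduction}, note that $\gamma_0\gtrsim1$, and optimize over $J$.
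\end{proof}

\subsection{Optimality}

\begin{theorem}\label{thm:lower}
Let $L$ be admissible and $p\in[0,1/3]$. If a single value $u$ is drawn uniformly from $[1/2,1]$, then every learner has expected loss $\Omega(\rho(n))$ over $n$ rounds.
\end{theorem}

\begin{proof}
We may assume the learner is deterministic. Let $R$ be its expected loss. The first round gives $R\ge1/16$.

For $i\ge1$ let $j_i=8^i$ and $\epsilon_i=2^{-j_{i+1}}$. Let $Q_i$ be the closed dyadic interval of length $2^{-j_i}$ containing $u$. \emph{Stage $i$} starts with the first guess in $Q_i$. It ends just before the first guess, from that round on, that is within $\epsilon_i$ of $u$. Different stages are disjoint.

We claim that stage $i$ ends with total loss at most $B_i=j_i\gamma_{j_{i+1}}$ with probability at most $1/8$. Write $j=j_i$, and let $\lo,\hi,\pi,\gamma$ refer to depth $j_{i+1}$. Condition on $Q_i$ and on the history before the stage. The earlier true answers depend only on $Q_i$, so $u$ is uniform on $Q_i$.

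Compare with a reference process in which each answer independently says ``expensive side'' with probability $\pi$. In a round of the stage whose guess is on the expensive side, the likelihood ratio of the answer is at most $1/\pi=\exp(\hi/\gamma)$. In a round on the cheap side it is at most
$$\frac{1-p}{1-\pi}\le1+2(\pi-p)\le\exp(\lo/\hi)\le\exp(\lo/\gamma).$$
These rounds lose at least $\hi$ and $\lo$ respectively. So on the event in the claim, the likelihood ratio of the whole stage is at most $e^j$.

Under the reference process the guesses are independent of $u$. Fix them, and consider the values $u$ for which the stage ends with loss at most $B_i\le j$. Let $k=2^{4j}$. The values for which the stage has fewer than $k$ rounds have measure at most $2k\epsilon_i=2\cdot2^{-4j}$. If it has at least $k$ rounds for both $u$ and $u'$, then in each of the first $k$ rounds the two losses sum to at least $|u-u'|/2$. Hence $|u-u'|\le4j/k$. The reference probability is therefore at most $(4j+2)2^{-3j}$. Multiplying by $e^j$ and using $j\ge8$ proves the claim.

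Let $E_i$ be the event that some guess is within $\epsilon_i$ of $u$. On $E_i$ stage $i$ ends, unless $u$ is within $\epsilon_i$ of an endpoint of $Q_i$. The exception has probability less than $1/8$. So if $\Pr[E_i]\ge1/2$, stage $i$ has expected loss at least $B_i/4$.

The learner has at most $2^n$ possible guesses, so there is a first index $i^*$ with $\Pr[E_{i^*}]<1/2$. Put $J=j_{i^*+1}$. Then $R\ge n\lo_J/2$. Since the $\gamma_h$ are nonincreasing,
$$\sum_{h=0}^J\gamma_h\ \le\ 65+\sum_{i<i^*}j_{i+2}\,\gamma_{j_{i+1}}\ =\ 65+64\sum_{i<i^*}B_i\ \lesssim\ R .\qedhere$$
\end{proof}

\begin{corollary}\label{cor:flips}
For every admissible loss and every $p\in[0,1/3]$, the optimal regret is $\Theta(\rho(n))$ for the non-contextual problem with $n$ rounds, and $\Theta(d\rho(n))$ for the contextual problem with $T$ rounds. For contextual pricing it is
$$\Theta\Big(d\log\log n+\frac{d\log n}{\log(1/p)}\Big).$$
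For every $p<1/2$, pricing regret $O(d\log n/(1-2p)^2)$ is attainable in polynomial time.
\end{corollary}

\begin{proof}
For the contextual lower bound, draw the coordinates of $v$ independently from $[1/2,1]$ and show each basis vector for $n$ consecutive rounds. Theorem \ref{thm:lower} applies to each block. Theorem \ref{thm:upper} gives the upper bounds, with $d=1$ for the non-contextual problem.

For pricing take $L(w)=1$ for $w>0$ and $L(w)=\min(1,|w|/2)$ for $w\le0$. A negative price can be replaced by $0$ without changing the answer, and then the pricing loss is at most $2L$. It is at least $L/2$ when $u\ge1/2$. Here $\lo_i=2^{-i-1}$ and $\gamma_i=\Theta\big(\frac1{i+1}+\frac1{\log(1/p)}\big)$, which gives the formula.

For the last claim take $J=\lceil\log_2n\rceil$ and use Lemma \ref{lem:onebit} at every depth in the proof of Theorem \ref{thm:upper}. This is a variance certificate with $\lambda=O(1/n)$ and $c_i=O((1-2p)^{-2})$, so Section \ref{sec:poly} applies.
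\end{proof}

A learner can always add noise to its own feedback. So the lower bound $\Omega(d\log n)$ also holds for $p>1/3$.

\section{Noisy Valuations}\label{sec:valuations}

The buyer now accepts price $y$ when $y\le u+\xi$, where $u\in[0,1]$ and $\xi$ is drawn afresh in each round. Let $F(w)=\Pr[\xi<w]$ and $\bar F=1-F$. We assume that $\xi$ has mean $0$ and variance $\sigma^2\le1$, and that $F$ and $\bar F$ are log-concave. This covers every log-concave density, with or without full support, as well as $\xi=0$.

The answer $1$ means no sale, and has probability $F(y-u)$. The loss is measured against a seller who knows $u$:
$$\Rev(y,u)=y\bar F(y-u),\qquad \Rev^*(u)=\sup_y\Rev(y,u),\qquad \ell(y,u)=\Rev^*(u)-\Rev(y,u).$$
Shifting the price along with $u$ shows that $\Rev^*$ is nondecreasing and $1$-Lipschitz.

\subsection{$O(d\log n)$ regret for every log-concave noise}

The seller subtracts an independent uniform discount $\eta\in[0,1/n]$ from each price. The answers are then those of a buyer with noise $\xi+\eta$. Replacing $\xi$ by $\xi+\eta$ can only raise $\Rev^*$, and it overstates the seller's revenue by at most $1/n$ per round. This costs at most $d$ in total. Convolutions of log-concave functions are log-concave \cite{Prekopa}. So in this subsection we may assume that
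$$F,\bar F\text{ are log-concave},\qquad F\text{ is $n$-Lipschitz},\qquad \E\xi\ge0,\qquad \E\xi^2\le2 .$$
Where $0<F<1$, the two concavity assumptions force $F$ to be differentiable. Write $f=F'$. The hazard rate $h=f/\bar F$ is nondecreasing, and $f/F$ is nonincreasing.

\begin{lemma}\label{lem:revenue}
Let $y_0$ be the optimal price for the value $m\in[0,1]$. Put $w_0=y_0-m$ and $F_0=F(w_0)$, and let $u=m+t\in[0,1]$.
\begin{enumerate}
\item[(i)] $0<y_0\le5$, and $F(w_0+s)-F_0\ge\dfrac{s}{8(y_0+s)}$ for all $s\ge0$.
\item[(ii)] If $F_0>0$, then $F(w_0+y_0F_0)\le eF_0$ and $\ell(y_0,u)\le|t|\cdot|F(w_0-t)-F_0|/F_0$.
\item[(iii)] Every price $y=m+w\le5$ has $\ell(y,u)\le t_++(y_0-y)_++5F(w-t)$.
\end{enumerate}
\end{lemma}

\begin{proof}
The optimal price $y_u$ for a value $u$ is the point where $y\,h(y-u)$ crosses $1$. Hence $y_u$ is nondecreasing in $u$, and $y_u-u$ is nonincreasing.

(i) The bound on $\E\xi^2$ gives $\bar F(-2)\ge1/2$ and $\bar F(4)\le1/8$. So $h>1/5$ on $[4,\infty)$, and $y_0\le5$. The variable $\bar F(\xi)$ is uniform, so Jensen's inequality gives $\log\bar F(\E\xi)\ge-1$. Thus $\bar F(-m)\ge1/e$ and $y_0>0$. Since $h\le1/y_0$ on $[-m,w_0)$, we get $\bar F(w_0)\ge e^{-2}\ge1/8$. The claim now follows from $(y_0+s)\bar F(w_0+s)\le y_0\bar F(w_0)$.

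(ii) Here $y_0f(w_0)=1-F_0$. The first claim is the tangent bound for $\log F$ at $w_0$. For the second, write $w=y-u$, so that $\partial_y\Rev(y,u)=\bar F(w)-yf(w)$. If $t>0$ and $y\in[y_0,y_u]$, then $w\in[w_0-t,w_0]$. Hence $yf(w)\ge(1-F_0)F(w)/F_0$, which gives
$$\partial_y\Rev(y,u)\le\frac{F_0-F(w)}{F_0}.$$
If $t<0$ and $y\in[y_u,y_0]$, then $w\in[w_0,w_0-t]$, and both inequalities are reversed. Integrate between $y_0$ and $y_u$, which are at most $|t|$ apart.

(iii) This follows from $\Rev^*(u)\le y_0+t_+$.
\end{proof}

\begin{lemma}\label{lem:valuation}
Let $z=1/(2n^2)$. For every prior $\nu$ on $[0,1]$, some price $y\in[-1,5]$ has $\E_\nu\,\ell(y,u)\lesssim1/n+D_z$.
\end{lemma}

\begin{proof}
Apply Lemma \ref{lem:revenue} with $m$ the mean of $\nu$, and let $t=u-m$. The function $\ell(y_0,\cdot)$ vanishes at $m$ and is $6n$-Lipschitz. So if $r\le n^{-2}$, the price $y_0$ works. Assume from now on that $r\ge2z$.

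For the price $m+w$, define
$$P(w)=\E_\nu F(w-t),\qquad \tilde P(w)=\E_{\nu_m}F(w-t),\qquad V(w)=\E_\nu\big[|t|\cdot|F(w-t)-F(w)|\big].$$
Since $F$ is monotone and $\E t=0$, we have $V=|\Cov(u,g)|$. Lemma \ref{lem:D} gives
\begin{equation}\label{eq:two}
D_z\ge\frac{V^2}{2r^2P},\qquad D_z\ge\big(\sqrt P-\sqrt{\tilde P}\big)^2 .
\end{equation}
Splitting according to whether $|t|\le s$ gives, for all $s>0$,
\begin{equation}\label{eq:tie}
F(w-s)-V(w)/s\ \le\ P(w)\ \le\ F(w+s)+V(w)/s .
\end{equation}

Let $b$ be a median of $|t|$ under the tilt $\nu_m$. Then $r^2+z^2\le2\,\E_\nu[t^2;|t|\le b]+2z^2$, and so
\begin{equation}\label{eq:median}
r^2\le3\,\E_\nu[t^2;|t|\le b],\qquad r\le2b .
\end{equation}
Put $\theta=b/(y_0+b)$, so that $b\le6\theta$. Let $K=10^6$.

\medskip\noindent\emph{Case 1: $\theta\le KF_0$.} We use the price $y_0$. By Lemma \ref{lem:revenue}(ii), its expected loss is at most $V/F_0$.

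For $-b\le t\le0$, part (i) gives $F(w_0-t)-F_0\ge|t|/48$. For $0\le t\le b$, combine part (i) with $F(w_0-t)F(w_0+t)\le F_0^2$ and $b\le6KF_0$. This gives $F_0-F(w_0-t)\ge t/(48+6K)$. So $V\gtrsim r^2$ by \eqref{eq:median}, and $D_z\gtrsim V/P$ by \eqref{eq:two}. If $P\le2KF_0$, we are done.

Suppose $P>2KF_0$, and put $\omega=y_0F_0$. Then $\theta<1/2$, so $b\le2K\omega$ and $r\le4K\omega$. By \eqref{eq:tie} and part (ii), $P\le eF_0+V/\omega$. Hence $V\ge\omega P/2$, and \eqref{eq:two} gives
$$D_z\ge\frac{V\omega}{4r^2}\gtrsim\frac V\omega\gtrsim\frac V{F_0}.$$

\medskip\noindent\emph{Case 2: $\theta>KF_0$.} We consider two prices. The lower one has offset $w_-=w_0-b/16$. The upper one has an offset $w_+\ge w_0+b$ with
$$F(w_+)=2F(w_+-b).$$
Such an offset exists by continuity, because $F(w_0+b)\ge\theta/8\ge2F_0$. Since $F(w_+-b)\le1/2$ and $\E\xi^2\le2$, we have $w_+\le3$. By part (iii), each of the two prices has expected loss $O(P+\theta)$. It suffices to show that one of them has $D_z\gtrsim P+\theta$.

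If either price has $V\ge b(P+\theta)/K$, this follows from \eqref{eq:two}. So assume that neither does. Then \eqref{eq:tie} with $s=b/16$ gives $P(w_-)\le18\theta/K$. If $\tilde P(w_-)\ge72\theta/K$, the second bound in \eqref{eq:two} shows that the lower price works. So assume also that $\tilde P(w_-)<72\theta/K$.

By part (i), $F(w_-+b/4)\ge\theta/43$. For $t\le-b/4$, log-concavity of $F$ gives
$$1\ \le\ \frac{F(w_+-t)}{F(w_++b/4)}\ \le\ \frac{F(w_--t)}{F(w_-+b/4)} .$$
The right side has expectation at most $43\cdot72/K<0.004$ under $\nu_m$. In particular $\nu_m(t\le-b/4)\le0.004$, and hence $\nu_m(t\ge b)\ge0.496$.

Log-concavity and the choice of $w_+$ also give
$$F(w_++b/4)\le2^{1/4}F(w_+),\qquad F(w_+-b/16)\ge2^{-1/16}F(w_+).$$
Splitting into the ranges $t\ge b$, $-b/4<t<b$ and $t\le-b/4$, we obtain
$$\tilde P(w_+)\le\big(0.5\cdot0.496+2^{1/4}\cdot0.504+2^{1/4}\cdot0.004\big)F(w_+)\le0.86\,F(w_+).$$
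On the other hand, \eqref{eq:tie} with $s=b/16$ and the bound $\theta\le8F(w_+)$ give $P(w_+)\ge0.95\,F(w_+)$. By \eqref{eq:two}, the upper price has $D_z\gtrsim P\gtrsim P+\theta$.
\end{proof}

\begin{theorem}\label{thm:valuation}
There is an absolute constant $C$ with the following property. For every known noise law with mean $0$, variance at most $1$, and log-concave $F$ and $\bar F$, there is a pricing algorithm with regret at most $Cd\log n$. Given an oracle for $F$, it uses $O(d^2)+n^{O(1)}$ arithmetic operations per round.
\end{theorem}

\begin{proof}
Let the actions be the prices in $[-1,5]$ that are multiples of $n^{-6}$. Rounding the price of Lemma \ref{lem:valuation} changes $g$ and $\ell$ by $O(n^{-5})$. By \eqref{eq:psi}, the posterior term of $D_z$ is a minimum of expectations of functions bounded by $O(z^{-2})=O(n^4)$. So rounding changes $D_z$ by $O(1/n)$.

We thus have a variance certificate with $J=0$, $c_0=O(1)$ and $\lambda=O(1/n)$. Apply Theorem \ref{thm:reduction} and Section \ref{sec:poly}.
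\end{proof}

\begin{remark}\rm
The certificate does not depend on $F$. The theorem therefore still holds if the adversary announces a different noise law in each round.

Negative prices are not needed either. We have $m\le ey_0$ and $\E t_+\le m$. If $y_0<4/n$, then the price $1/n$ loses $O(1/n)$. Otherwise, the lower price in Case 2 is needed only when some $t\le-b/4$ has positive probability. Then $b\le4m\le11y_0$, and that price is at least $1/n$ before the discount.
\end{remark}

\subsection{$O(d\log\log n)$ regret for small noise}

\begin{theorem}\label{thm:small}
Fix $\epsilon\in(0,1]$. If $\sigma\le n^{-1-\epsilon}$ and $n$ is large enough, then regret $O(\epsilon^{-1}d\log\log n)$ is attainable.
\end{theorem}

\begin{proof}
Let $J=\lceil(1+\epsilon/4)\log_2n\rceil$. For $j\le J$ put
$$\beta_j=2^{-\epsilon j/20},\qquad \zeta_j=\beta_j^2\,2^{-j-8},\qquad z_j=2^{-5j-30},$$
and allow the actions $(y,\zeta_j)$ with $|y|\le3$. All widths are at least $n^{-1-\epsilon/2}$. Chebyshev's inequality and log-concavity give $\Pr[|\xi|>s\sigma]\le O(e^{-s/4})$. So all responses are $n^{-10}$-sharp. Since $\Rev^*(u)\le u+\sigma$, the action $(y,\zeta)$ has expected loss at most
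$$|y-m|+\zeta+\sigma+3P.$$
We check that $\lambda=O(1/n)$ and $c_j=O(1/(\epsilon(j+1)))$ form a certificate.

Suppose $2^{-j-1}<r\le2^{-j}$ with $j<J$. If $\beta_j>\beta_0$, then $j=O(1/\epsilon)$, and Lemma \ref{lem:onebit} with $p=0$ suffices. Otherwise use Lemma \ref{lem:manybits}. Since $r\le\beta_j^6$, the loss is at most $\sigma+O(P+\beta_j^4)$, while the progress is $\Omega(\epsilon j(P+\beta_j^4))$.

Suppose $r\le2^{-J}$, and use the width $\zeta_J\le n^{-1-\epsilon/4}$. With $G(y)=\nu(u\le y)$, Chebyshev's inequality gives $G(m-1/n)\le n^{-\epsilon/2}$. If $G(m-2/n)\le1/n$, then the grid price nearest to $m-3/n$ loses $O(1/n)$.

Otherwise we repeat Case 1 of Lemma \ref{lem:manybits} on $[m-2/n,m-1/n]$. This interval contains $\Omega(n^{\epsilon/4})$ adjacent intervals of length $2\zeta_J$, and $G$ grows across it by a factor of at most $n$. We obtain a price with $1/(2n)\le P\le3n^{-\epsilon/2}$ and mutual information $\Omega(\epsilon P\log n)$. The correction in $I_{z_J}$ is $o(1/n)$, and the loss is $O(P)$.

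Theorem \ref{thm:reduction} now gives the bound.
\end{proof}

\subsection{Optimality}

For fixed $\epsilon$, Theorem \ref{thm:small} is tight. A seller facing a noiseless buyer can sample $\xi$ itself and post $y-\xi$. This simulates the noisy buyer, at an expected cost of at most $\sigma$ per round. Chebyshev's inequality gives $\Rev^*(u)\ge u-2/n$ for large $n$. Any algorithm for noise $\sigma\le n^{-1-\epsilon}$ thus yields a noiseless algorithm with $O(d)$ additional regret, and Corollary \ref{cor:flips} with $p=0$ applies.

Just above this noise level, the bound of Theorem \ref{thm:valuation} can no longer be improved. The argument uses the van Trees inequality, which was applied to pricing at a fixed noise level in \cite{BR}.

\begin{theorem}\label{thm:logistic}
For logistic noise $F(w)=1/(1+e^{-w/\tau})$ with $\tau\le1/2$, every algorithm has regret $\Omega(d\log(1+n\tau))$.
\end{theorem}

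\begin{proof}
As in Corollary \ref{cor:flips}, it suffices to bound the expected loss $R$ over $n$ rounds for one random value $u$. Give $u$ the squared-cosine density on $[1/2,1/2+\tau]$, whose Fisher information is $4\pi^2/\tau^2$. The van Trees inequality \cite{GL} states that every estimator $\hat u$ satisfies
$$\E(\hat u-u)^2\ge\frac1{4\pi^2/\tau^2+\mathcal I},$$
where $\mathcal I$ is the Fisher information of the observations, averaged over the prior.

Let $y_u$ be the optimal price. The first-order condition gives $y_uF(y_u-u)=\tau$ and $\Rev^*(u)=y_u-\tau$. Also $\Rev^*(u)\ge u/2\ge1/4$. Write $\delta=(y-y_u)/\tau$, and evaluate $F$ and $\bar F$ at $y-u$. Then
$$\frac F{\bar F}=\frac{\tau e^\delta}{\Rev^*(u)},\qquad \ell(y,u)=\tau\bar F\cdot(e^\delta-1-\delta).$$
Since $e^\delta\le2(e^\delta-1-\delta)+2$, we get $F\le8(\ell+\tau)$. One answer has Fisher information $F\bar F/\tau^2$. So the answers before round $t$ have $\mathcal I\le8(R+t\tau)/\tau^2$.

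The same formulas give $\ell\gtrsim\tau\delta^2$ for $|\delta|\le1$. Revenue is unimodal in the price, so $\ell\gtrsim\tau\min(1,\delta^2)$ for all $\delta$. Differentiating the first-order condition gives $du/dy_u=1+\tau/\Rev^*(u)\le3$.

Let $\hat u_t$ be the point of $[1/2,1/2+\tau]$ whose optimal price is nearest to $y_t$. Then $|\hat u_t-u|\le\tau\min(1,3|\delta|)$, so round $t$ loses $\Omega((\hat u_t-u)^2/\tau)$. Therefore
$$R\ \gtrsim\ \sum_{t=1}^n\frac{\tau}{1+R+t\tau}\ \ge\ \log\Big(1+\frac{n\tau}{2+R}\Big),$$
which implies $R\gtrsim\log(1+n\tau)$.
\end{proof}

For logistic noise of scale $\tau=n^{-\gamma}$, the optimal regret is therefore $\Theta(d\log n)$ for each fixed $\gamma\in(0,1)$, and $\Theta(d\log\log n)$ for each fixed $\gamma>1$.

\end{document}
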